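# A Tight Time–Memory Trade-off for Learning with Very Large Sparse Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier with $D$ classes can be trained at a cost per example that does not depend on $D$. The algorithm of Vincent, de Brébisson and Bouthillier does so without approximation: it writes to the row of the target class and to a few small shared matrices, and through these it moves all $D$ rows. We ask whether some algorithm with this pattern of memory access, under any loss and any update rule, can learn in about as few steps as a method that examines every class. We prove that none can. With $M\ll D$ bits of shared state, $\Omega(D^2/M)$ row updates are needed to fit a linear classifier to a problem of constant margin and dimension $O(\log D)$, which the perceptron learns in $O(D)$ steps. The bound is unconditional, allows unlimited memory per class, and is attained up to logarithmic factors. It extends to minibatches with uniformly sampled negatives. It also extends to arbitrary deep architectures: when the shared and per-class states have polylogarithmic size, accuracy on a linearly separable problem can be held below any positive constant for $D^2/\mathrm{polylog}\,D$ steps.

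## 1 Introduction

Language models and recommender systems predict one class among a very large number $D$. Scoring every class from a representation of dimension $d$ costs $O(Dd)$ per example. When the classes are equally frequent, at least of order $D$ examples are needed, so the total training time is quadratic in $D$. Two well-known kinds of method remove $D$ from the cost of a step:

- *Sampling methods* update the target class and a few random others. They include negative sampling [5] and the unbiased softmax optimizers of Fagan and Iyengar [6].
- *Implicit methods* update every class through a shared factor. Vincent, de Brébisson and Bouthillier [1] store the output matrix as $W=VU$ and perform an exact gradient step by changing one row of $V$ and three $d\times d$ matrices. This works for all losses in the spherical family [2].

The weakness of uniform sampling is familiar: a random class is seldom the one that the target is confused with. Bamler and Mandt [7] quantify this for one gradient estimator through its signal-to-noise ratio. Implicit methods appear immune, since the confusable class receives its exact gradient at every step. Their weaker results on large vocabularies have accordingly prompted a search for better losses [3, 4].

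Here we consider the access pattern itself. *Can any algorithm that writes only to the target's parameters and to a small shared state learn $D$ classes in nearly $D$ steps?* The answer is no. For a shared state of polylogarithmic size, the factor $D$ saved in each step is paid back, up to logarithms, in the number of steps.

We know of no earlier lower bound of this kind. Memory–sample bounds such as that of Raz [9] restrict the learner's total memory, whereas ours may store the whole training set. The quadratic bounds of Backurs, Indyk and Schmidt [8] concern high-accuracy optimization and assume the Strong Exponential Time Hypothesis. Ours concern constant classification error and use no such assumption. We first treat a linear output layer trained online, then minibatches and deep networks, and finally give a matching algorithm.

## 2 The problem

### 2.1 Definitions and setup

A *problem* is a distribution of examples $(x,y)$ with $x\in\mathbb R^d$, $\|x\|\le1$, and $y$ uniform on $[D]=\{1,\dots,D\}$. It has *margin* $\gamma$ if there are vectors $w_j^*$ of norm at most 1 such that, almost surely, $(w_y^*-w_j^*)^\top x\ge\gamma$ for all $j\ne y$.

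**Notation:** The $e_\tau$ are standard basis vectors. We fix unit vectors $u_1,\dots,u_D$ in dimension $O(\log D)$ with pairwise inner products at most $1/2$. Normalized random sign vectors have this property with positive probability.

**Architecture:** A learner keeps a *record* $v_j$ for each class and a *shared state* $a\in A=\{0,1\}^M$. It predicts the smallest $j$ that maximizes a score $f_j(v_j,a,x)$. The scores are *linear* if $f_j=w_j(v_j,a)^\top x$. Unless stated otherwise, records have unlimited size.

**Training procedure:** A *target-local* learner has two operations.

- A *step* draws a fresh example $(x,y)$ and sets $v_y\leftarrow\mathrm{step}_y(v_y,a,x)$.
- A *sweep* sets $v_j\leftarrow\mathrm{sweep}_j(v_j,a)$ for every $j$.

The initial records and the functions $f_j$, $\mathrm{step}_j$ and $\mathrm{sweep}_j$ are arbitrary, but do not depend on the problem. Between operations the learner chooses a new $a$ and its next operation. Our lower bounds let these choices depend on all records, all past examples, and even the problem itself. Only future draws are hidden. Randomized learners are covered by conditioning on their seed.

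We allow at most $T$ steps and $P$ sweeps, hence $T+PD$ row updates, and write

$$
\Gamma=\frac{\sqrt{(M+2)\,\bigl(T+(P+1)D\bigr)}}{D}.
$$

The algorithm of [1], run on machine numbers with one-hot targets, is target-local. Its records are the rows of $V$. Its shared state holds $U$, $U^{-\top}$, $Q=W^\top W$, any lower layers, and a step counter. Its numerical stabilization $V\leftarrow V+\beta(Vu)u^\top$ is a sweep.

### 2.2 The easy part: learning when any row may be written

After a mistake, the multiclass perceptron [10] adds $x$ to the target row and subtracts it from the predicted row. This raises $\langle W,W^*\rangle$ by at least $\gamma$ and $\|W\|_F^2$ by at most 2. Starting from $W=0$, and since $\|W^*\|_F^2\le D$, there are at most $2D/\gamma^2$ mistakes. A uniformly chosen iterate among the first $T$ therefore has expected error at most $2D/(\gamma^2T)$.

### 2.3 The hard part: what a shared state can tell a row

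Suppose that every class needs one bit of information about another class. The shared state could carry $M$ of these bits, and a step would then be useful with probability $M/D$. This suggests that $D^2/M$ steps are needed.

That reasoning assumes that the bits are carried uncoded. A record may remember all the shared states it has met, and the next state may be computed from all the records. A single message could thus be decoded differently, and usefully, by every class. In a related broadcast problem with long messages, such coding multiplies the total rate to $D$ receivers by about $D/\ln D$ [11]. We must show that no comparable gain is possible here.

## 3 A lower bound for every target-local algorithm

### 3.1 Splitting the classes into independent groups

Our hard problems divide the classes into $n=D/B$ groups of size $B$. Group $i$ has a hidden parameter $\theta_i$ with finite range, and the $\theta_i$ are independent. Each group has a finite list of examples, equally many for each of its classes. Their inputs depend on $\theta_i$, and their labels do not. An example is drawn by choosing a uniform group and then a uniform entry of its list.

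Let $s_i$ be the accuracy on the list of group $i$ when only the classes of that group compete. The overall accuracy is at most $\frac1n\sum_i s_i$.

Call the records of a group *isolated* if each $v_j$ is a fixed function of the list of inputs labelled $j$. Let $p_0$ be an upper bound on $\mathbb E_{\theta_i}s_i$, valid for every group, all isolated records and every fixed $a$.

**A problem with $B=2$ and $p_0=15/16$.** In group $i$, give the first class a uniform type in $\{0,2\}$ and the second an independent uniform type in $\{1,3\}$. Types are taken modulo 4. A class of type $\tau$ has two inputs,

$$
(u_i,\,e_\tau,\,+1)/\sqrt3\qquad\text{and}\qquad(u_i,\,e_{\tau+1},\,-1)/\sqrt3 .
$$

The two types in a group are always $\tau$ and $\tau+1$, with $\tau$ uniform modulo 4.

To check the margin, put $z=(2e_\tau-2e_{\tau+2},-1)$. Give type $\tau$ the row $(8u_i,z)/\sqrt{73}$ and type $\tau+1$ the row $(8u_i,-z)/\sqrt{73}$. Before normalization, the target scores 9, its partner scores 7, and any other class scores at most $4+3=7$. The margin is $2/\sqrt{219}>1/8$.

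Now take linear scores, isolated records and a fixed $a$. The last coordinate of a class's weight vector is a function $g$ of its type. The input $(u_i,e_{\tau+1},-1)/\sqrt3$ belongs to type $\tau$, and $(u_i,e_{\tau+1},+1)/\sqrt3$ belongs to type $\tau+1$. Classifying both correctly forces

$$
g(\tau+1)>g(\tau),
$$

with strict inequality because ties are broken in a fixed order. This cannot hold for all four values of $\tau$. With probability at least $1/4$, one of the four examples is therefore misclassified, so we may take $p_0=15/16$. The four incompatible constraints follow the pattern of the CHSH inequality [14].

### 3.2 Measuring progress against all possible futures

Current accuracy is a poor measure of progress, because a record may hold information that only a later message will unlock. We therefore evaluate the records under every possible sequence of later messages.

A *plan* $\sigma$ is a finite word followed by a final state in $A$. There are $2|A|$ letters, which act on a group as follows:

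- $\mathsf{half}(a)$ does nothing with probability $1/2$. Otherwise it draws an example from the group's list and performs a step with shared state $a$.
- $\mathsf{sweep}(a)$ performs a sweep on the group's records with shared state $a$.

Let $p_i(\sigma)$ be the expected value of $s_i$ if we started from the current records, executed the word on group $i$, and predicted with the final state. In this expectation $\theta_i$ is held fixed.

Put $\ell=\ln(4|A|)=(M+2)\ln2$. Give a plan with $t$ letters the weight $\mu(\sigma)=e^{-t\ell}/|A|$. The weights sum to $\sum_{t\ge0}2^{-t}=2$. For $0<\lambda\le1/4$, define

$$
\phi(p)=p-2\lambda p^2,\qquad
G(\sigma)=\exp\Bigl(\lambda\sum_{i=1}^n\phi\bigl(p_i(\sigma)\bigr)\Bigr),\qquad
\Phi=\sum_\sigma\mu(\sigma)G(\sigma).
$$

The potential $\Phi$ does not depend on the current shared state. Prefixing a letter $\mathsf c$ is injective on plans and multiplies their weights by $e^{-\ell}$, so

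$$
\sum_\sigma\mu(\sigma)\,G(\mathsf c\,\sigma)\le e^\ell\,\Phi. \tag{1}
$$

Weighting by description length is an idea familiar from adaptive data analysis [12]. The use of a negative quadratic term to absorb fluctuations is in the spirit of offset complexities [13].

### 3.3 Bookkeeping: the change in $\Phi$ under each operation

**Sweeps.** A sweep turns $G(\sigma)$ into $G(\mathsf{sweep}(a)\,\sigma)$. By (1), it raises $\ln\Phi$ by at most $\ell$.

**Steps.** A step achieves much less. We first show that, for all $p,p'\in[0,1]$,

$$
e^{\lambda(\phi(p')-\phi(p))}\le1+2\lambda\Bigl[\phi\Bigl(\frac{p+p'}2\Bigr)-\phi(p)\Bigr]. \tag{2}
$$

Write $\Delta=p'-p$ and $\delta=\phi(p')-\phi(p)=\phi'(p)\Delta-2\lambda\Delta^2$. Since $0\le\phi'\le1$ on $[0,1]$, we have $|\delta|\le|\Delta|\le 1$. Using $e^t\le1+t+t^2$ for $|t|\le1$,

$$
e^{\lambda\delta}-1\le\lambda\delta+\lambda^2\Delta^2
=\lambda\bigl(\phi'(p)\Delta-\lambda\Delta^2\bigr)
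=2\lambda\bigl[\phi(p+\Delta/2)-\phi(p)\bigr],
$$

which is (2).

Now condition on the problem and on the past, so that $a$ is fixed. If group $i$ is drawn, $p_i(\sigma)$ becomes a random value $p_i'$, and the other groups are unaffected. By the definition of $\mathsf{half}$,

$$
p_i(\mathsf{half}(a)\,\sigma)=\frac{p_i(\sigma)+\mathbb E\,p_i'}2 .
$$

Apply (2), use the concavity of $\phi$, and average over the uniform choice of $i$:

$$
\begin{aligned}
\frac{\mathbb E\,G_{\rm new}(\sigma)}{G(\sigma)}
&\le1+\frac{2\lambda}n\sum_i\Bigl[\phi\bigl(p_i(\mathsf{half}(a)\,\sigma)\bigr)-\phi\bigl(p_i(\sigma)\bigr)\Bigr]\\
&=1+\frac2n\ln\frac{G(\mathsf{half}(a)\,\sigma)}{G(\sigma)} .
\end{aligned} \tag{3}
$$

Next average (3) over $\sigma$ with the probability weights $\mu(\sigma)G(\sigma)/\Phi$. The concavity of the logarithm and (1) give

$$
\frac{\mathbb E\,\Phi_{\rm new}}{\Phi}
\le1+\frac2n\ln\frac{\sum_\sigma\mu(\sigma)G(\mathsf{half}(a)\,\sigma)}{\Phi}
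\le1+\frac{2\ell}n. \tag{4}
$$

A step thus raises $\ln\Phi$ by at most $2\ell/n$ in expectation, however $a$ was chosen.

### 3.4 Putting it all together: the trade-off

**At the start.** Fix a plan $\sigma$. Its coins and list positions are independent of $\theta_i$, and once they are fixed the plan produces isolated records. Hence the initial values $p_i(\sigma)$ are independent variables in $[0,1]$ with means at most $p_0$. Hoeffding's lemma and $\phi(p)\le p$ give $\mathbb E\,G(\sigma)\le e^{n(\lambda p_0+\lambda^2/8)}$. Therefore

$$
\mathbb E\ln\Phi_{\rm start}\le\ln2+n(\lambda p_0+\lambda^2/8).
$$

**During training.** By Section 3.3, subtracting $2\ell/n$ per step and $\ell$ per sweep turns $\ln\Phi$ into a supermartingale. There are at most $T+P$ operations, so the expected increase of $\ln\Phi$ is at most $\ell(2T/n+P)$.

**At the end.** Keep only the plan made of the empty word and the learner's final state. This gives

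$$
\ln\Phi_{\rm end}\ge-\ln|A|+\lambda\sum_i(s_i-2\lambda).
$$

With $\Xi=\ell(2T/n+P+1)$, the three estimates combine to

$$
\mathbb E[\text{accuracy}]\le p_0+\frac{17}8\lambda+\frac{\Xi}{\lambda n}. \tag{5}
$$

If $\Xi/n<1/9$, the choice $\lambda=\frac23\sqrt{\Xi/n}$ bounds the accuracy by $p_0+3\sqrt{\Xi/n}$. Otherwise that bound is trivial. Since $\Xi/n\le(2\ln2)B^2\Gamma^2$, we have proved the following.

**Proposition 1.** *On a random problem of the grouped form described in Section 3.1, every target-local learner has expected accuracy at most $p_0+4B\Gamma$.*

Applying it to the problem with $B=2$ gives our first result.

**Theorem 1.** *For every even $D$ there is a random problem of margin $1/8$ and dimension $O(\log D)$ on which every target-local learner with linear scores has expected error at least*

$$
\frac1{16}-8\Gamma .
$$

*In particular, expected error at most $1/32$ requires $(M+2)\bigl(T+(P+1)D\bigr)\ge 2^{-16}D^2$.*

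The perceptron needs $O(D)$ steps on the same problem. Since the problem is uniform on $2D$ examples, the theorem also bounds the time needed to fit a small training set sampled with replacement.

### 3.5 Extension to minibatches, sampled negatives and chosen rows

Suppose that a step draws $K$ independent examples and rewrites their records jointly. This includes uniformly sampled negatives, which are examples whose inputs are discarded. Let $M$ now count every bit that the step reads: the shared state, the $K$ examples and the $K$ records. Then **Proposition 1 holds with $\Gamma$ replaced by $2K\Gamma$**, and so do Theorem 1 and Theorem 2 below. The derivation is in Appendix A. For polylogarithmic $K$ and $M$, combining implicit updates with sampled or in-batch negatives thus still requires $D^2/\mathrm{polylog}\,D$ row updates.

What does help is choosing the row. Return to single examples and allow $H$ additional writes, each placing arbitrary content in a record of the learner's choice. Such a write affects one group, so it raises $\ln\Phi$ by at most $\lambda$. This adds $H/n$ to (5), and the error bound of Theorem 1 becomes

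$$
\frac1{16}-8\Gamma-\frac{2H}D .
$$

The perceptron uses two such writes per mistake. At constant margin, $\Theta(D)$ chosen writes are therefore necessary and sufficient to escape the trade-off.

### 3.6 Generalization to arbitrary architectures

The problem of Section 3.1 relies on the scores being linear. A nonlinear model can solve it by letting each class memorize its two inputs. Proposition 1, however, makes no assumption on the scores, so all we need is a harder group.

In the new problem an input names a shortlist of $k$ classes and gives each of them a bid. The label is the candidate with the largest sum of bid and hidden bias, and every contest is close. From its own examples, a class learns only the differences between its bias and those of its rivals. It has too many rivals to store these differences, and they do not locate its own bias precisely enough to decide a contest. Appendix B constructs this problem and proves that $p_0\le3/k$. Proposition 1 then gives the following.

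**Theorem 2.** *For all integers $k\ge2$ and $R\ge1$ there is a $B\le4k^7R^2$ with the following property. For every multiple $D$ of $B$, there is a random problem of margin $1/(10k^6R)$ and dimension $O(k\log D)$ on which every target-local learner with $R$-bit records and arbitrary scores has expected accuracy at most*

$$
\frac3k+4B\Gamma .
$$

This covers a network of any depth whose lower layers are trained as part of the shared state. Fix $k$ and let $M$ and $R$ be polylogarithmic in $D$. The perceptron reaches 99% accuracy in $D\,\mathrm{polylog}\,D$ steps. A target-local learner needs $D^2/\mathrm{polylog}\,D$ row updates to reach accuracy $4/k$.

## 4 A matching algorithm

The rate $D^2/M$ can be achieved on all problems of constant margin and logarithmic dimension. We hold $m$ examples in the shared state until every class has met them, and in this way simulate the Frank–Wolfe method [16] on the softmax loss.

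A record contains a row $w_j$, initially zero, a gradient accumulator $\hat g_j$, and a stamp. A *pass* is a run of steps long enough for every label to occur with high probability. During a pass the drawn inputs are ignored, and the stamp ensures that each record acts only at its first visit. The parameters $N,\rho,\alpha,I$ are set in Appendix C.

**Algorithm 1.** Repeat $I$ times: perform stages 1–3 a total of $N/m$ times, then perform stage 4.

| Stage | Operation | Length |
|---|---|---|
| 1 | Store fresh examples $(x_r,y_r)$, $r\le m$, in the shared state, with sums $Z_r=0$ | $m$ steps |
| 2 | At class $j$: $Z_r\leftarrow Z_r+e^{w_j^\top x_r}$ for all $r$ | one pass |
| 3 | At class $j$: $\hat g_j\leftarrow\hat g_j+\frac1N\sum_r\bigl(e^{w_j^\top x_r}/Z_r-\mathbf 1_{y_r=j}\bigr)x_r$ | one pass |
| 4 | At class $j$: $w_j\leftarrow(1-\alpha)w_j-\alpha\rho\,\hat g_j/\Vert\hat g_j\Vert$, then $\hat g_j\leftarrow0$ | one pass |

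The accumulators start at zero, and we read $0/0$ as $0$. In the next statement, $\tilde O$ hides factors polynomial in $1/\gamma$, $1/\varepsilon$ and $\log(dD)$.

**Theorem 3.** *Let $\gamma,\varepsilon\in(0,1)$ and $1\le m\le D$. On every problem of margin $\gamma$ in $\mathbb R^d$, Algorithm 1 reaches expected error at most $\varepsilon$ with $M=\tilde O(md)$, $T=\tilde O(D^2/m)$ and no sweeps.*

The algorithm uses none of the extra power granted in Section 2.1, since each step reads only the shared state, the example and one record. Take margin $1/8$, error $1/32$, the dimension $O(\log D)$ of Theorem 1, and $\mathrm{polylog}\,D\le M=o(D)$. Theorems 1 and 3 then show that **the optimal number of row updates is $D^2/M$, up to logarithmic factors**.

## 5 Conclusion and future work

Moving all rows through a small shared factor makes each gradient step exact and cheap. In the worst case it does not remove the quadratic dependence of training time on $D$, and no change of loss, optimizer or lower layers can do so within this access pattern.

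The results are asymptotic and require $M\ll D$. They say nothing at $D=200\,000$ and $d=500$, where the shared matrices already hold more than one bit per class. They do not rule out fast training with input-dependent negatives [7], or with a hierarchical softmax [17], whose parameters belong to sets of classes. We have not determined the best dependence on $R$ in Theorem 2 or on $K$ in Section 3.5. It would also be useful to know the trade-off for Zipf-distributed labels.

## References

[1] P. Vincent, A. de Brébisson, X. Bouthillier. Efficient exact gradient update for training deep networks with very large sparse targets. NIPS, 2015. arXiv:1412.7091.

[2] P. Vincent, A. de Brébisson, X. Bouthillier. Exact gradient updates in time independent of output size for the spherical loss family. arXiv:1606.08061.

[3] A. de Brébisson, P. Vincent. An exploration of softmax alternatives belonging to the spherical loss family. arXiv:1511.05042.

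[4] A. de Brébisson, P. Vincent. The Z-loss: a shift and scale invariant classification loss belonging to the spherical family. arXiv:1604.08859.

[5] T. Mikolov, I. Sutskever, K. Chen, G. Corrado, J. Dean. Distributed representations of words and phrases and their compositionality. NIPS, 2013.

[6] F. Fagan, G. Iyengar. Unbiased scalable softmax optimization. arXiv:1803.08577.

[7] R. Bamler, S. Mandt. Extreme classification via adversarial softmax approximation. ICLR, 2020.

[8] A. Backurs, P. Indyk, L. Schmidt. On the fine-grained complexity of empirical risk minimization: kernel methods and neural networks. arXiv:1704.02958.

[9] R. Raz. Fast learning requires good memory: a time-space lower bound for parity learning. FOCS, 2016.

[10] K. Crammer, Y. Singer. Ultraconservative online algorithms for multiclass problems. JMLR, 2003.

[11] M. A. Maddah-Ali, D. Tse. Completely stale transmitter channel state information is still very useful. IEEE Trans. Inform. Theory, 2012.

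[12] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. NIPS, 2015.

[13] T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. COLT, 2015.

[14] J. Clauser, M. Horne, A. Shimony, R. Holt. Proposed experiment to test local hidden-variable theories. Phys. Rev. Lett., 1969.

[15] I. Ruzsa, E. Szemerédi. Triple systems with no six points carrying three triangles. Colloq. Math. Soc. János Bolyai 18, 1978.

[16] M. Frank, P. Wolfe. An algorithm for quadratic programming. Naval Res. Logist. Quart., 1956.

[17] F. Morin, Y. Bengio. Hierarchical probabilistic neural network language model. AISTATS, 2005.

# Appendix

## A Minibatch version of the bound

For $r\in[K]$, let the message $a_r$ consist of $r$, the shared state, the other $K-1$ examples, and their records. Given the problem and the past, $a_r$ is independent of the $r$-th draw. When the $K$ draws fall in distinct groups, the new record of the $r$-th label $y$ is a fixed function $\mathrm{step}_y(v_y,a_r,x)$. Extend this function arbitrarily to all other arguments.

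Build plans from this function, over the alphabet $A=[K]\times\{0,1\}^M$. Sweeps and predictions use only the shared-state field of a message. A fixed plan still produces isolated records. Each label occupies at least one bit, so $K\le M$ and $\ell=\ln(4|A|)\le3M$. Keep $\phi$, but put

$$
G(\sigma)=\exp\Bigl(\frac\lambda K\sum_i\phi\bigl(p_i(\sigma)\bigr)\Bigr).
$$

Let $\delta_r$ be the change in $\sum_i\phi(p_i(\sigma))$ that would result from updating only the $r$-th record, with message $a_r$. If the groups are distinct, convexity gives

$$
\frac{G_{\rm new}(\sigma)}{G(\sigma)}=e^{(\lambda/K)\sum_r\delta_r}\le\frac1K\sum_re^{\lambda\delta_r}.
$$

Two draws share a group with probability at most $K^2/(2n)$, and in that case the ratio is at most $e^\lambda\le2$. Conditionally on $a_r$, the derivation of (3) yields

$$
\mathbb E\bigl[e^{\lambda\delta_r}\mid a_r\bigr]\le1+\frac{2K}n\ln\frac{G(\mathsf{half}(a_r)\,\sigma)}{G(\sigma)} .
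$$

Averaging over plans as in (4), we obtain

$$
\frac{\mathbb E\,\Phi_{\rm new}}\Phi\le1+\frac{2K\ell+K^2}n\le1+\frac{7KM}n .
$$

A sweep raises $\ln\Phi$ by at most $3M$. The initial and final estimates become

$$
\mathbb E\ln\Phi_{\rm start}\le\ln2+n\Bigl(\frac{\lambda p_0}K+\frac{\lambda^2}{8K^2}\Bigr),\qquad
\ln\Phi_{\rm end}\ge-\ln|A|+\frac\lambda K\sum_i(s_i-2\lambda).
$$

Thus (5) holds with $\Xi=K\bigl(7KMT/n+3M(P+1)\bigr)$. As $\Xi/n\le7K^2B^2\Gamma^2$ and $3\sqrt7<8$, the expected accuracy is at most $p_0+8KB\Gamma$. ∎

## B Detailed proof of Theorem 2

### Shortlists

By Bertrand's postulate, choose a prime $q$ with $k^3R\le q\le2k^3R$. The classes of a group are the elements of $[k]\times\mathbb F_q^2$, so $B=kq^2\le4k^7R^2$. We call the first coordinate of a class its *part*. In the manner of Ruzsa and Szemerédi [15], define the shortlists

$$
\bigl\{\,(l,\ z+l\cdot(s,s^2))\ :\ l\in[k]\,\bigr\},\qquad z\in\mathbb F_q^2,\ s\in\mathbb F_q .
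$$

There are $q^3$ shortlists, and each class lies in $q$ of them. Two classes are *rivals* if they share a shortlist. We need two properties.

**(i) Two shortlists share at most one class.** The second coordinates of members in parts $l\ne l'$ differ by $(l-l')(s,s^2)$. Since $q>k$, this determines $s$, and then $z$.

**(ii) Two members of a shortlist have no common rival outside it.** Three mutual rivals lie in distinct parts $l,l',l''$. Going around the triangle gives

$$
(l'-l)\pi+(l''-l')\pi'+(l-l'')\pi''=0,
$$

where $\pi,\pi',\pi''$ are the points $(s,s^2)$ of the three shortlists. The coefficients are nonzero and sum to zero, so these points are either all equal or distinct and collinear. A line meets the parabola at most twice. Hence the points are equal, and the three shortlists coincide.

### Examples and margin

Put $L=k^2q$. The hidden parameter of a group consists of independent biases $b_c$, uniform on $[L]$. For each shortlist $S=(c_1,\dots,c_k)$ and each $l\in[k]$ there is one example. Its label is $c_l$, and its input is given by

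$$
\beta_r=b_{c_r}-\mathbf 1_{r=l},\qquad
\xi_r=\frac{\beta_1-\beta_r}L,\qquad
x=\frac{(u_{c_1},\dots,u_{c_k},\ \xi_1,\dots,\xi_k,\ 1)}{\sqrt{2k+1}} .
$$

Here each of the $D$ classes has its own code vector $u_c$. Since $0\le\beta_r\le L$, we have $\|x\|\le1$.

Give a class $j$ in part $r$ the linear score $4u_j^\top u_{c_r}+\xi_r+b_j/L$. Its coefficient vector has norm at most $\sqrt{18}$. Candidate $c_r$ scores $4+(\beta_1+\mathbf 1_{r=l})/L$, while a class outside the shortlist scores at most $2+1+1=4$. The label wins by at least $1/L$, so the margin is at least

$$
\frac1{L\sqrt{18(2k+1)}}\ge\frac1{10k^6R}.
$$

### Isolated records have accuracy at most $3/k$

The inputs labelled $c$ depend on the biases only through the differences $b_{c'}-b_c$, where $c'$ ranges over the $q(k-1)$ rivals of $c$. An isolated record $v_c$ is therefore an $R$-bit function of these differences. Let $\nu_c(\cdot\mid t)$ be its law given $b_c=t$.

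For a shortlist $S$, define a reference law $\Pi_S$ for the pair $(b_S,v_S)$. Under $\Pi_S$, the biases $b_S$ are uniform on $[L]^k$, and the records are then drawn independently from the laws $\nu_c(\cdot\mid b_c)$. Let $\tau_S$ be the total variation distance between $\Pi_S$ and the true law.

**A record knows little about a typical shortlist.** By (ii), the records of the members of $S$ are independent given $b_S$. The Kullback–Leibler divergence of the true law from $\Pi_S$ is thus

$$
\sum_{c\in S}I\bigl(v_c;\,b_{S\setminus c}\mid b_c\bigr).
$$

By (i), the vectors $b_{S\setminus c}$ for the different shortlists $S\ni c$ are independent given $b_c$. Consequently

$$
\sum_{S\ni c}I\bigl(v_c;\,b_{S\setminus c}\mid b_c\bigr)\le R\ln2 .
$$

Summing over the $kq^2$ classes shows that the divergence, averaged over the $q^3$ shortlists, is at most $kR\ln2/q$. The inequalities of Pinsker and Jensen then give

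$$
\frac1{q^3}\sum_S\tau_S\le\sqrt{\frac{kR\ln2}{2q}}\le\frac1k. \tag{6}
$$

**A record barely notices a unit change in its own bias.** Given $b_c=t$, the differences are uniform on a discrete cube of side $L$ and dimension $q(k-1)$. Replacing $t$ by $t+1$ shifts every coordinate by one. Hence $\nu_c(\cdot\mid t)$ and $\nu_c(\cdot\mid t+1)$ are within total variation distance $q(k-1)/L$.

Draw $(b_S,v_S)$ from $\Pi_S$ and lower the $l$-th bias by one to obtain $\beta$. The lowered bias leaves $[L]$ with probability $1/L$, and it takes each value in $[L-1]$ with the same probability as before. The distance from the law of $(\beta,v_S)$ to $\Pi_S$ is therefore at most

$$
\frac{1+q(k-1)}L\le\frac1k. \tag{7}
$$

**Conclusion.** Fix $S$ and $a$. The input is determined by $\beta$, so the winner among the $k$ candidates is a function $J(\beta,v_S)\in[k]$, and this function is the same for every $l$. A correct prediction on example $(S,l)$ requires $J=l$. By (7), this has probability at most

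$$
\Pi_S(J=l)+\frac1k+\tau_S .
$$

The first term averages to $1/k$ over $l$. Averaging over $S$ and using (6) gives $p_0\le3/k$. ∎

## C Details regarding the matching algorithm

Put

$$
\delta=\frac\varepsilon{10},\qquad
\rho=\frac{\ln(D/\delta)}\gamma,\qquad
\alpha=\frac\delta{2\rho^2},\qquad
I=\Bigl\lceil\frac1\alpha\ln\frac{\ln D}\delta\Bigr\rceil .
$$

Let $N$ be the least multiple of $m$ that is at least $8D\rho^2/\delta^2$.

### Number of steps

There are $C=I(2N/m+1)$ passes. Give each $\lceil D\ln(CD/\delta)\rceil$ steps, so that $T=\tilde O(D^2/m)$. By a union bound, every pass meets every class, except with probability at most $\delta$. This event is independent of the examples stored in stage 1, and we condition on it.

### Precision

Round the stored inputs toward zero, with Euclidean error at most $\eta$, and accumulate each $Z_r$ with relative error at most $\eta$. The terms of $Z_r$ lie in $[e^{-\rho},e^\rho]$. It therefore suffices to use $O(\log(d/\eta))$ bits per input coordinate and $O(\rho+\log(D/\eta))$ bits per sum.

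Each logit changes by at most $\rho\eta$, so each computed softmax vector changes by $O(\rho\eta)$ in $\ell_1$ norm. The changes in the $\hat g_j$ then have norms summing to $O(\rho\eta)$. Taking $\eta$ to be a small constant times $\delta/\rho^2$ makes this sum at most $\delta/(2\rho)$. Including the stored labels and the counters, $M=\tilde O(md)$.

### Convergence

Let

$$
F(W)=\mathbb E\Bigl[\ln\sum_je^{w_j^\top x}-w_y^\top x\Bigr],
$$

and let $g_j$ be its gradient with respect to $w_j$. The margin gives $F^\circ:=F(\rho W^*)\le De^{-\rho\gamma}\le\delta$.

The squared distance between a softmax vector and a one-hot target is at most 2. Without rounding, we thus have $\sum_j\mathbb E\|\hat g_j-g_j\|^2\le2/N$. Write $\zeta=\sum_j\|\hat g_j-g_j\|$. By Cauchy–Schwarz, and with rounding included,

$$
\mathbb E\,\zeta\le\sqrt{2D/N}+\frac\delta{2\rho}\le\frac\delta\rho .
$$

Stage 4 replaces $W$ by $W+\alpha(Y-W)$, where $Y$ minimizes $\langle\hat g,Y\rangle$ among matrices whose rows have norm at most $\rho$. All iterates remain in this set. Convexity of $F$ and the inequality $\langle\hat g,Y-\rho W^*\rangle\le0$ give

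$$
\langle g,Y-W\rangle\le F^\circ-F(W)+2\rho\zeta .
$$

The second derivative of $F$ along a direction $\Delta$ is the expected variance of $\Delta_j^\top x$ when $j$ is drawn from the softmax. It is at most $\max_j\|\Delta_j\|^2$. The rows of $Y-W$ have norm at most $2\rho$, so

$$
F(W_{\rm new})-F^\circ\le(1-\alpha)\bigl(F(W)-F^\circ\bigr)+2\alpha\rho\zeta+2\alpha^2\rho^2 .
$$

The last two terms have total expectation at most $3\alpha\delta$. Starting from $F(0)=\ln D$, after $I$ iterations we have

$$
\mathbb E\,F(W)\le F^\circ+e^{-\alpha I}\ln D+3\delta\le5\delta .
$$

A misclassified example has loss at least $\ln2$. Adding the probability of an incomplete pass, the expected error is at most $5\delta/\ln2+\delta<\varepsilon$. ∎
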